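\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\Hs}{\mathsf H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LF}{L(\mathbb F_\infty)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Free moment maps in several variables:\\ relaxed existence, uniqueness, and commuting counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the free moment measure problem for bounded self-adjoint $n$-tuples. Potentials are convex in the sense of Gangbo, Jekel, Nam and Shlyakhtenko ($E$-convex), and need not be smooth or uniformly convex. First, we prove that a bounded solution $X$ of the Schwinger--Dyson equation of such a potential satisfies $\chi(X)=\chi^*(X)$ and $W^*(X)*\LF\cong\LF$, and that its law is unique up to translation. Next, we solve the free version of Santambrogio's variational problem for every centered law $\nu$ with invertible covariance. It has a unique centered maximizer, which is characterized by a relaxed moment equation: the conjugate system of $X$ is $E[Y|X]$ for an optimal coupling $(X,Y)$ with $\nu$. Finally, we show that the conditional expectation cannot be removed. The exact analog of the Cordero-Erausquin--Klartag theorem fails for every $n\geq2$. For large $n$ it fails even for two commuting laws: the uniform measures on the sphere and on the discrete cube.
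\end{abstract}

\section{Introduction}

The moment measure theorem of Cordero-Erausquin and Klartag \cite{CEK} says that a centered probability measure $\nu$ on $\R^n$, with finite first moment and not carried by a hyperplane, is the image of a log-concave probability measure $e^{-\phi}dx$ under $\nabla\phi$. The convex function $\phi$ is the \emph{moment map} of $\nu$. Santambrogio \cite{San} identified $e^{-\phi}dx$ as the maximizer of the entropy minus the maximal correlation with $\nu$. Fathi \cite{Fa} then showed that the Hessian of $\phi$ produces a Stein kernel for $\nu$, and deduced rates in the central limit theorem.

\bigbreak
In free probability, Bahr and Boschert \cite{BB} proved the moment measure theorem for one variable. In several variables they treated small even perturbations of the semicircular law. Diez \cite{D1} built free Stein kernels from the one-variable free moment maps, and the first of his open questions asks for the multivariate construction. In \cite{D2} he carried it out for laws which have a regular moment map. This leaves the question of which noncommutative laws have a moment map at all.

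The direct method does not apply, because the maximal correlation is semicontinuous in the wrong direction for the convergence of moments, and the Wasserstein topology is not compact. The closest result that we know is due to Jekel \cite[Theorem 1.5]{J3}. He replaces laws by model-theoretic types and adds a quadratic penalty $t\|X\|_2^2$ with $t>0$. He proves that the penalized problem has a unique solution and asks what happens at $t=0$. He also observes, by a separability argument, that most types are not push-forwards of strongly convex Gibbs types.

\bigbreak
In this article we solve the unpenalized problem for laws of bounded tuples, with Voiculescu's free entropies and the couplings of Biane and Voiculescu \cite{BV}. Convexity always means $E$-convexity \cite{GJNS}, the notion which is dual to these couplings. There are three results.

The first (Theorem \ref{thm:gibbs}) concerns a bounded tuple $X$ whose conjugate system $\xi$ is a subgradient of a convex potential $V$. We prove that
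\[
\chi(X)=\chi^*(X),\qquad W^*(X)*\LF\cong\LF,
\]
and that the law of $X$ is the only maximizer of $\chi-V$ up to translation. The equality $\chi=\chi^*$ was obtained by Dabrowski \cite{Dab} and Jekel \cite{J1} for convex potentials satisfying additional quantitative convexity and regularity assumptions. It is false for general tuples of finite entropy \cite{OAI,J4}. For uniformly convex polynomial potentials, an embedding into $\LF$ is due to Guionnet and Shlyakhtenko \cite{GS}, and for regular uniformly convex potentials free transport gives an isomorphism with $L(\mathbb F_n)$ \cite{DGS,J2}. Moment maps are typically neither smooth nor uniformly convex, so those results do not apply to them.

The second (Theorem \ref{thm:relaxed}) states that for every centered law $\nu$ with invertible covariance, Connes-embeddable or not, the free Santambrogio functional has a unique centered maximizer $\mu$. It is the only centered law which has an optimal coupling $(X,Y)$ with $\nu$ such that
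\[
\xi=E[Y|X].
\]
The law $\nu$ has a free moment map exactly when $Y\in W^*(X)^n$ in this coupling.

The third result is that this last condition can fail. The first theorem already gives counterexamples for every $n\ge2$, coming from algebras which do not embed into $\LF$. But the failure also occurs for abelian algebras. We prove (Theorem \ref{thm:cube}) that for large $n$ neither the uniform measure on the sphere of $\R^n$ nor the law of $n$ classically independent signs has a free moment map. In contrast, $n$ freely independent signs always have one.

\bigbreak
The method is to write the free entropy as a concave quadratic functional on the $L^2$-space of a free Brownian motion, where weak compactness and conditional expectations are available. Its classical sources are the F\"ollmer drift \cite{Fo,Le}, the martingale form of that drift \cite{EM}, and Eldan's stochastic localization \cite{El}. Stochastic control entered free entropy theory with Biane, Capitaine and Guionnet \cite{BCG}, and was developed for convex costs in \cite{Dab,GJNP}. The commuting counterexamples rest on a coupling with a semicircular system which is better than any coupling with GUE matrices. Gaps between abstract and matricial couplings appear in \cite{GJNS,J3,J4}, and our construction is close in spirit to the quiet planting of \cite{BKW}.

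\section{Definitions and notations}

All von Neumann algebras carry a faithful normal tracial state $\tau$, and inclusions preserve it. Apart from auxiliary ultraproducts, they have separable predual. We write $\Hs(\M)=L^2(\M)^n_{sa}$, with $\ip XY=\sum_i\tau(X_iY_i)$ and norm $\|\cdot\|_2$. A tuple is \emph{bounded} if $\|X\|=\max_i\|X_i\|<\infty$. A \emph{law} is always the joint law of a bounded self-adjoint tuple. A compactly supported probability measure on $\R^n$ is viewed as the law of a commuting tuple. We write $E_\N$ for the conditional expectation onto $\N$, and $E[\,\cdot\,|X]$ when $\N=W^*(X)$.

\begin{definition}[Voiculescu \cite{V5}]
The \emph{conjugate system} of a bounded tuple $X$, if it exists, is the element $\xi\in\Hs(W^*(X))$ such that
\begin{equation}\label{eq:SD}
\tau(\xi_i\,p(X))=\tau\otimes\tau(\partial_ip(X))
\end{equation}
for all noncommutative polynomials $p$, where $\partial_i$ is the free difference quotient. We set $\Phi^*(X)=\|\xi\|_2^2$. With $c_n=\frac n2\log(2\pi e)$ and $S$ a standard semicircular system free from $X$,
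\[
\chi^*(X)=c_n+\frac12\int_0^\infty\Big(\frac n{1+s}-\Phi^*(X+\sqrt sS)\Big)ds .
\]
\end{definition}

Note that $\ip\xi X=n$. We denote by $\chi$ the microstates free entropy \cite{V2}. It is the growth rate $\limsup_N N^{-2}\log\operatorname{vol}$ of the microstate spaces, when volumes in $M_N(\mathbb C)^n_{sa}$ are computed for the Euclidean norm $|A|=N\|A\|_2$. We use the following facts about bounded tuples.
\begin{itemize}
\item[(F1)] The conjugate system of $X+\sqrt sS$ is $s^{-1/2}E[S|X+\sqrt sS]$. It also equals $E[\xi|X+\sqrt sS]$ if $X$ has a conjugate system $\xi$ \cite[Section 3]{V5}.
\item[(F2)] $\chi$ is upper semicontinuous for the convergence in moments of uniformly bounded tuples \cite[Proposition 2.6]{V2}.
\item[(F3)] $\chi\leq\chi^*$ \cite{BCG}.
\end{itemize}

\begin{definition}
For a law $\nu$, let $K_\nu(\M)$ be the set of all tuples $E_\M Y$, where $Y$ has law $\nu$ and lives in some extension of $\M$. For $X\in\Hs(\M)$, put
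\[
C_\nu(X)=\sup\{\ip XZ: Z\in K_\nu(\M)\}.
\]
\end{definition}

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item If $\N\subset\M$, then $E_\N K_\nu(\M)=K_\nu(\N)\subset K_\nu(\M)$.
\item $sK_\nu(\M)+(1-s)K_{\nu'}(\M)\subset K_{s\nu+(1-s)\nu'}(\M)$ for $0<s<1$.
\item If $Z_k\in K_{\nu_k}(\M)$, $Z_k\to Z$ in $L^2$, and the $\nu_k$ are uniformly bounded and converge to $\nu$ in moments, then $Z\in K_\nu(\M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $E_\N K_\nu(\M)\subset K_\nu(\N)$. If $Y$ lives in $\widetilde\N\supset\N$, then $E_\M Y=E_\N Y$ in $\widetilde\N*_\N\M$. This proves (1). For (2), embed $\M$ diagonally in the direct sum of the two extensions. For (3), embed it in their ultraproduct.
\end{proof}

Thus $K_\nu(\M)$ is closed, bounded and convex, and it contains $0$ if $\nu$ is centered. Whether $Z$ belongs to it depends only on the law of $Z$; when it does, we write $Z\preceq\nu$. By (1), this relation is transitive. It is preserved when the same linear map is applied to both sides.

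Also by (1), $C_\nu(X)$ does not depend on the ambient algebra. If $X$ has law $\mu$, it is the \emph{maximal correlation} $C(\mu,\nu)=C(\nu,\mu)$, the supremum of $\ip XY$ over all couplings of $\mu$ and $\nu$. The couplings which attain it are the optimal couplings for the free quadratic Wasserstein distance \cite{BV}.

\begin{definition}[Gangbo, Jekel, Nam, Shlyakhtenko, Definition 1.2 in \cite{GJNS}]
A \emph{convex potential}, or $E$-convex function, is a family of convex lower semicontinuous functions $V:\Hs(\M)\to(-\infty,+\infty]$, one for each $\M$, which is compatible with embeddings and satisfies $V(E_\N X)\le V(X)$ for all $\N\subset\M$. It is \emph{finite} if it never takes the value $+\infty$.
\end{definition}

\begin{definition}\label{def:moment}
A bounded tuple $X$ is a \emph{free Gibbs tuple} for $V$ if $V(X)<\infty$ and $X$ has a conjugate system $\xi\in\partial V(X)$, that is,
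\begin{equation}\label{eq:sub}
V(X+U)\geq V(X)+\ip\xi U\qquad\text{for all }U\in\Hs(W^*(X)).
\end{equation}
A law $\nu$ is a \emph{free moment law} if it is the law of the conjugate system of a free Gibbs tuple for some convex potential $V$. We then call $V$ a \emph{free moment map} of $\nu$.
\end{definition}

Since $V$ decreases under $E[\,\cdot\,|X]$, inequality \eqref{eq:sub} remains true for $U$ in any extension of $W^*(X)$.

\begin{remark}
Let $p$ be a self-adjoint polynomial or convergent power series such that $\tau(p(X))$ is convex on a closed operator norm ball of fixed radius in every tracial algebra. Extended by $+\infty$ outside the ball, this is a convex potential, and the usual Schwinger--Dyson equation $\xi=\mathcal Dp(X)$ implies \eqref{eq:sub}. The functions $\sum_i\tau(u_i(X_i))$ with $u_i$ convex are convex potentials as well. Hence Definition \ref{def:moment} covers the one-variable moment maps of \cite{BB,D1} and their free products.
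\end{remark}

\begin{remark}\label{rem:opt}
By Lemma \ref{lem:K}, $C_\nu$ is a finite convex potential. Being a support function, it has the subdifferential
\begin{equation}\label{eq:dC}
\partial C_\nu(X)=\{\zeta\in K_\nu(\M):\ip\zeta X=C_\nu(X)\}.
\end{equation}
Suppose that $X$ is a free Gibbs tuple for some $V$ and that $\xi$ has law $\nu$. By \eqref{eq:sub}, $\ip\xi{X'}\le\ip\xi X$ for every copy $X'$ of $X$ in an extension. So $(X,\xi)$ is an optimal coupling, $C_\nu(X)=n$, and $X$ is also a free Gibbs tuple for $C_\nu$.
\end{remark}

\section{Free stochastic localization and free entropy}

\subsection{A concave functional}

\begin{definition}
A \emph{Brownian filtration} is an increasing family of algebras $(\F_t)_{t\ge0}$, generating an algebra $\F$, together with self-adjoint tuples $W_t\in\F_t^n$ such that $W_0=0$ and, for $s<t$, the tuple $(W_t-W_s)/\sqrt{t-s}$ is a standard semicircular system free from $\F_s$.
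\end{definition}

We write $E_t=E_{\F_t}$ and $W(g)=\int_0^\infty g(t)\,dW_t$ for real $g\in L^2(0,\infty)$. When a Brownian filtration is given, $S$ denotes the standard semicircular system $W(\frac1{1+t})$. For $U,X\in\Hs(\F)$ we define
\begin{equation}\label{eq:h}
\En(U)=\int_0^\infty\|U-E_tU\|_2^2\,dt,\qquad
h(X)=c_n+\ip S{X-S}-\frac12\En(X-S).
\end{equation}
The function $h$ takes values in $[-\infty,\infty)$. It is concave, upper semicontinuous by Fatou's lemma, and unchanged when a scalar tuple is added to $X$. We have $\En(U)\le R\|U\|_2^2$ on $\Hs(\F_R)$. Moreover $\En(E_RU)$ increases to $\En(U)$ as $R\to\infty$, and $\En(U-E_RU)\to0$ if $\En(U)<\infty$.

Let $\G=W^*(W_t:t\ge0)\cong\LF$, let $\G_t=W^*(W_s:s\le t)$, and let $P=E_\G$. The increments after time $t$ are free from $\F_t$, so $E_tP=E_{\G_t}=PE_t$. In particular the restriction of $h$ to $\Hs(\G)$ is the same for all Brownian filtrations, and we identify their algebras $\G$.

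\begin{remark}\label{rem:dense}
Let $X\in\Hs(\G)$ with $h(X)>-\infty$. There are self-adjoint tuples $Z^k$, polynomial in finitely many $W_t$, such that $S+Z^k\to X$ in $L^2$ and $h(S+Z^k)\to h(X)$. Indeed, one replaces $X-S$ by $E_R(X-S)$ and approximates the latter in $\Hs(\G_R)$. If $X$ is bounded, Kaplansky's theorem allows us to take the $Z^k$ uniformly bounded.
\end{remark}

\begin{lemma}\label{lem:h}
Let $X\in\Hs(\F)$.
\begin{enumerate}
\item If an orthogonal projection $Q$ of $\Hs(\F)$ fixes $S$ and commutes with all $E_t$, then
\begin{equation}\label{eq:proj}
h(X)=h(QX)-\tfrac12\En(X-QX).
\end{equation}
\item Suppose $h(X)>-\infty$, and put $\eta_R(X)=W_R-\int_0^R(E_RX-E_tX)\,dt$. Then $(\eta_R(X))_R$ is a martingale, and
\begin{equation}\label{eq:taylor}
h(X+U)=h(X)+\ip{\eta_R(X)}U-\tfrac12\En(U)\qquad\text{for }U\in\Hs(\F_R).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
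The first point is Pythagoras' theorem under the integral defining $\En$. For the second, the term of $h(X+U)$ which is linear in $U\in\Hs(\F_R)$ is the inner product of $U$ with
\[
E_RS-\int_0^R(E_R-E_t)(X-S)\,dt .
\]
Since $\int_0^R(E_R-E_t)S\,dt=\int_0^R\frac s{1+s}\,dW_s=W_R-E_RS$, this vector is $\eta_R(X)$. Comparing \eqref{eq:taylor} for two values of $R$ gives the martingale property.
\end{proof}

\subsection{The non-microstates entropy}

\begin{definition}
Let $X$ be a bounded tuple and $B$ an $n$-dimensional free Brownian motion free from $X$. The \emph{localization} of $X$ is given by
\[
\theta_t=tX+B_t,\qquad\F_t=W^*(\theta_s:s\le t),\qquad a_t=E_tX,\qquad W_t=\theta_t-\int_0^ta_s\,ds .
\]
\end{definition}

Since $\theta_t/t\to X$ in norm, $\F=W^*(X,B)\cong W^*(X)*\LF$.

\begin{proposition}\label{prop:loc}
The localization of $X$ is a Brownian filtration, and the following hold.
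\begin{enumerate}
\item $h(X)=\chi^*(X)$.
\item $\eta_t(X)=\theta_t-ta_t$ is the conjugate system of $X+B_t/t$.
\item If $X$ has a conjugate system $\xi$, then $h(X)$ is finite and
\begin{equation}\label{eq:exp}
h(X+U)=h(X)+\ip\xi U-\tfrac12\En(U)\qquad\text{for all }U\in\Hs(\F).
\end{equation}
\item If $X'\in\Hs(\G)$ and $\En(X-X')=0$, then $X-X'$ is a scalar tuple.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $s<t$, a polynomial $p$ with coefficients in $\F_s$, and a free Brownian motion $\widetilde B$ free from $\F$. For $s\le r\le t$ let $f(r)=\tau(p(W_r-W_s+\widetilde B_t-\widetilde B_r))$. Put
\[
U=W_r-W_s+\widetilde B_t-\widetilde B_{r+\delta},\qquad \Delta=B_{r+\delta}-B_r,\qquad D=\int_r^{r+\delta}(X-a_u)\,du .
\]
Then $f(r+\delta)=\tau(p(U+\Delta+D))$, and by freeness $f(r)=\tau(p(U+\Delta))$. As $\|\Delta\|=2\sqrt\delta$ and $\|D\|\le2\delta\|X\|$, we get
\[
f(r+\delta)-f(r)=\sum_i\tau(\mathcal D_ip(U)D_i)+O(\delta^{3/2})
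\]
uniformly in $r$, where $\mathcal D_i$ is the cyclic derivative. The sum vanishes, because $E_\F\mathcal D_ip(U)\in\F_r$ and $E_rD=0$. So $f$ is constant, and $f(t)=f(s)$ says that the filtration is Brownian.

\emph{Proof of (2).} The algebra $\F_t$ is generated by $\theta_t$ and by the bridge $(B_s-\frac stB_t)_{s\le t}$, which is free from $(X,B_t)$. Hence
\begin{equation}\label{eq:markov}
E_t=E[\,\cdot\,|\theta_t]\quad\text{on }L^2(W^*(X,B_t)).
\end{equation}
By definition $\eta_t(X)=\theta_t-ta_t=E_tB_t$, so (2) follows from (F1).

\emph{Proof of (1).} Let $\alpha(t)=\|X-a_t\|_2^2$. Since $B_t-E_tB_t=-t(X-a_t)$, we have $\Phi^*(X+B_t/t)=nt-t^2\alpha(t)$. Thus $\alpha(t)\le n/t$, and the change of variables $s=1/t$ gives
\begin{equation}\label{eq:mmse}
\chi^*(X)=c_n+\frac12\int_0^\infty\Big(\alpha(t)-\frac n{1+t}\Big)dt .
\end{equation}
The positive part of this integrand is integrable. Next, $W_t=B_t+\int_0^t(X-a_s)ds$ gives $\ip X{W_t}=\int_0^t\alpha$. For $Z=X-S$ and $t\le R$ it follows that
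\begin{align*}
\ip S{E_RZ}&=\int_0^R\Big(\frac{\alpha(s)}{1+s}-\frac n{(1+s)^2}\Big)ds,\\
\|E_RZ-E_tZ\|_2^2&=\alpha(t)-\alpha(R)-\int_t^R\Big(\frac{2\alpha(s)}{1+s}-\frac n{(1+s)^2}\Big)ds .
\end{align*}
Substituting in \eqref{eq:h},
\[
h(S+E_RZ)=c_n+\frac12\int_0^R\Big(\alpha(t)-\frac n{1+t}\Big)dt+\frac R2\Big(\alpha(R)-\frac n{1+R}\Big).
\]
The left side tends to $h(X)$. The last term is at most $n/2$, which settles the case $\chi^*(X)=-\infty$. Otherwise the integrand in \eqref{eq:mmse} is integrable, and the last term tends to $0$ along a sequence $R\to\infty$.

\emph{Proof of (3).} By (2), (F1) and \eqref{eq:markov}, $\eta_t(X)=E_t\xi$. Hence $0\le n/t-\alpha(t)\le\|\xi\|_2^2/t^2$, and $h(X)$ is finite. If $\En(U)<\infty$, apply \eqref{eq:taylor} to $E_RU$ and let $R\to\infty$. If $\En(U)=\infty$, both sides of \eqref{eq:exp} equal $-\infty$.

\emph{Proof of (4).} We first show that $a_t\to\tau(X)$ as $t\to0$. The computation combines the explicit free Stein kernel of \cite{CFM} with an argument of \cite{FN}. Let $x=X_i-\tau(X_i)$, let $p=p(\theta_t)$ be a monomial, and drop the index $t$. Integration by parts in the semicircular variable $B_j$ gives
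\[
\tau\big(B_j[\theta_j,xp]\big)=t\sum_{p=p'\theta_jp''}\big(\tau(xp'\theta_j)\tau(p'')-\tau(xp')\tau(\theta_jp'')\big).
\]
After summation over $j$, the right side telescopes to $t\,\tau(xp)$. The left side equals $t\,\tau([B_j,X_j]xp)$. Therefore $E[x|\theta_t]=E[\sum_j[B_j,X_j]x\,|\,\theta_t]$, whose norm is $O(\sqrt t)$.

We also have $E_tX'\to\tau(X')$, since polynomials in increments of $W$ away from time $0$ are dense in $L^2(\G)$. If $\En(X-X')=0$, then $X-X'=E_t(X-X')$ for all $t>0$, and (4) follows.
\end{proof}

\subsection{The microstates entropy}

\begin{proposition}\label{prop:micro}
Every bounded $X\in\Hs(\G)$ satisfies $h(X)\le\chi(X)$.
\end{proposition}

\begin{proof}
By Remark \ref{rem:dense} and (F2), we may assume that $X=S+Z$, with $Z$ polynomial in finitely many $W_t$, $t\le R$. Let $W^N$ be a standard Brownian motion in the Euclidean space $(M_N(\mathbb C)_{sa}^n,|\cdot|)$, of dimension $d=nN^2$. Define $S^N$, $Z^N$ and $X^N=S^N+Z^N$ from $W^N$ by the same formulas. Let $Z^N_t$ be the classical conditional expectation of $Z^N$ at time $t$.

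In the time $u=t/(1+t)$, the process $\beta_u=\int_0^t(1+s)^{-1}dW^N_s$ is a standard Brownian motion on $[0,1]$ with $\beta_1=S^N$. Consider the adapted drift $v_u=\E Z^N+\int_0^t(1+s)\,dZ^N_s$. Since $1-u=(1+t)^{-1}$, Fubini's theorem and It\^o's isometry give
\[
\int_0^1v_u\,du=Z^N,\qquad \E\int_0^1|v_u|^2du=\E|Z^N|^2+\int_0^R\E|Z^N-Z^N_t|^2dt .
\]
The relative entropy of $\beta_1+\int_0^1v_u\,du$ with respect to the standard Gaussian measure is at most $\frac12\E\int_0^1|v_u|^2du$ \cite[Proposition 1]{Le}. In terms of the differential entropy $\operatorname{Ent}$, this reads
\[
N^{-2}\operatorname{Ent}(X^N)\ \ge\ c_n+\E\ip{S^N}{Z^N}-\frac12\int_0^R\E\|Z^N-Z_t^N\|_2^2\,dt .
\]
Now $E_tZ=q_t(W)$ is a polynomial in finitely many $W_s$, $s\le t$, and by asymptotic freeness
\[
\E\|Z^N-Z^N_t\|_2^2\le\E\|Z^N-q_t(W^N)\|_2^2\longrightarrow\|Z-E_tZ\|_2^2 .
\]
The left side is bounded uniformly in $t$ and $N$. Hence $\liminf_NN^{-2}\operatorname{Ent}(X^N)\ge h(X)$.

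Fix a microstate neighborhood of the law of $X$, with a large enough norm cutoff, and let $\Gamma_N$ be the corresponding set of matrices. The probability $p_N$ that $X^N\notin\Gamma_N$ tends to $0$. Conditioning on this event and using the Gaussian maximum entropy bound,
\[
\operatorname{Ent}(X^N)\le\log2+(1-p_N)\log\operatorname{vol}\Gamma_N+\frac{p_Nd}2\log\frac{2\pi e\,\E|X^N|^2}{p_Nd}.
\]
The last term is $o(N^2)$, since $\E|X^N|^2=O(d)$. Thus $\chi(X)\ge h(X)$.
\end{proof}

\section{Free Gibbs laws of convex potentials}

For a convex potential $V$, let $m(V)$ be the supremum of $h-V$ over $\Hs(\G)$.

\begin{lemma}\label{lem:verif}
Let $V$ be a finite convex potential.
\begin{enumerate}
\item If $X\in\Hs(\G)$ attains $m(V)$, there is $\eta\in\partial V(X)$ with $\eta_t(X)=E_t\eta$ for all $t$.
\item Every bounded tuple $X$ with $\chi^*(X)-V(X)\ge m(V)$ is a free Gibbs tuple for $V$.
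\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $U\in\Hs(\G_R)$ and $0<s<1$. By \eqref{eq:taylor}, maximality and convexity,
\[
s\ip{\eta_R(X)}U-\tfrac{s^2}2\En(U)\le V(X+sU)-V(X)\le s\big(V(X+U)-V(X)\big).
\]
So $\ip{\eta_R(X)}U\le V(X+U)-V(X)$. A finite lower semicontinuous convex function on a Hilbert space is continuous. Therefore the martingale $\eta_R(X)$ is bounded in $L^2$, and its limit $\eta$ belongs to $\partial V(X)$.

(2) We work in the localization of $X$. By \eqref{eq:proj}, the inequality $V(PX)\le V(X)$ and Proposition \ref{prop:loc}(1),
\[
m(V)\ge(h-V)(PX)\ge\chi^*(X)-V(X)+\tfrac12\En(X-PX).
\]
Since $m(V)\ge(h-V)(S)>-\infty$ and $\chi^*(X)<\infty$, we get $\En(X-PX)=0$. The tuple $X-PX$ is centered, so $X=PX$ by Proposition \ref{prop:loc}(4). Thus $X$ attains $m(V)$. By (1) and Proposition \ref{prop:loc}(2), the conjugate system of $X+B_t/t$ converges in $L^2$ to some $\eta\in\partial V(X)$ as $t\to\infty$. Passing to the limit in \eqref{eq:SD}, we find that $E[\eta|X]$ is the conjugate system of $X$. It satisfies \eqref{eq:sub}.
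\end{proof}

\begin{theorem}\label{thm:gibbs}
Let $V$ be a convex potential and $X$ a free Gibbs tuple for $V$. Then:
\begin{enumerate}
\item In the localization of $X$ we have $\F=\G$. In particular $W^*(X)*\LF\cong\LF$.
\item $\chi(X)=\chi^*(X)>-\infty$.
\item The law of $X$ maximizes both $\chi-V$ and $\chi^*-V$. Every maximizer of either functional is a translate of this law.
\end{enumerate}
Conversely, if $V$ is finite, every bounded tuple which maximizes $\chi-V$ or $\chi^*-V$ is a free Gibbs tuple for $V$.
\end{theorem}

\begin{proof}
In the localization of $X$, \eqref{eq:exp} and \eqref{eq:sub} give
\begin{equation}\label{eq:gap}
(h-V)(X+U)\le(h-V)(X)-\tfrac12\En(U)\qquad\text{for all }U\in\Hs(\F).
\end{equation}
On the other hand $(h-V)(PX)\ge(h-V)(X)$ by \eqref{eq:proj}. So $\En(X-PX)=0$, and $X=PX$ by Proposition \ref{prop:loc}(4). Then $a_t$ and $\theta_t=W_t+\int_0^ta_s\,ds$ belong to $\G^n$, which proves (1).

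Proposition \ref{prop:micro} now gives $\chi^*(X)=h(X)\le\chi(X)$, and (2) follows from (F3).

Let $X'$ be any bounded tuple, and work in its localization. By (1), we can regard $X$ as an element of $\Hs(\G)$ there, and \eqref{eq:gap} holds for $U\in\Hs(\G)$. Hence
\begin{align*}
\chi^*(X')-V(X')&\le(h-V)(PX')-\tfrac12\En(X'-PX')\\
&\le\chi^*(X)-V(X)-\tfrac12\En(PX'-X)-\tfrac12\En(X'-PX')\\
&=\chi^*(X)-V(X)-\tfrac12\En(X'-X).
\end{align*}
With Proposition \ref{prop:loc}(4), this proves (3) for $\chi^*$. The statement for $\chi$ follows from (2) and (F3).

If $V$ is finite, it is continuous. By Remark \ref{rem:dense}, Proposition \ref{prop:micro} and (F3), the suprema of $\chi-V$ and of $\chi^*-V$ over bounded tuples are then at least $m(V)$. So Lemma \ref{lem:verif}(2) applies to any maximizer.
\end{proof}

\begin{corollary}\label{cor:embed}
If the law of $Y$ is a free moment law, then $W^*(Y)$ embeds into $\LF$. For every $n\geq2$ there is a centered law with invertible covariance which is not a free moment law.
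\end{corollary}

\begin{proof}
We have $W^*(Y)\cong W^*(\xi)\subset W^*(X)\subset\G$. Let $s_1,s_2,s_3$ be free semicircular variables. By Ozawa's solidity theorem \cite{Oz}, the algebra $W^*(s_1,s_2)\,\bar\otimes\,W^*(s_3)$ does not embed into $\LF$. It is generated by $s_2\otimes1$ and a centered self-adjoint generator of the abelian algebra $W^*(s_1)\,\bar\otimes\,W^*(s_3)$. Complete these two elements to a linearly independent centered $n$-tuple.
\end{proof}

\section{Relaxed free moment maps}

In this section $\nu$ is a centered law with invertible covariance matrix, and
\[
V_\eps(X)=C_\nu(X)+\tfrac\eps2\|X\|_2^2 .
\]
To let $\eps$ tend to $0$, we need an a priori bound in operator norm.

\begin{lemma}\label{lem:bound}
There is a constant $R(\nu)$ such that, for all $\eps>0$, every centered free Gibbs tuple $X$ for $V_\eps$ satisfies $\|X\|\le R(\nu)$.
\end{lemma}

\begin{proof}
All constants below depend only on $\nu$. By \eqref{eq:dC}, $\xi=\eps X+E[Y|X]$ for an optimal coupling $(X,Y)$ in some algebra $\M$, with $Y$ of law $\nu$. From \eqref{eq:SD} we get $\tau(Y_iX_j)=\delta_{ij}-\eps\tau(X_iX_j)$. Since $\ip XY=C_\nu(X)\geq0$, this gives
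\begin{equation}\label{eq:cov}
0\le\ip XY\le n,\qquad\eps\|X\|_2^2\le n,\qquad|\tau(Y_iX_j)|\le n+1 .
\end{equation}

\emph{Step 1: an operator inequality.} For every unitary $u$ in an extension of $\M$ we have $\ip X{uYu^*}\le\ip XY$. Take $u=e^{itw}$ with $w$ self-adjoint. The first order in $t$ shows that $A:=\sum_iY_iX_i$ is self-adjoint. The second order gives
\[
\operatorname{Re}\sum_i\tau\big([X_i,w]^*[Y_i,w]\big)\ge0 .
\]
This extends to all $w$, by using $\left(\begin{smallmatrix}0&w\\w^*&0\end{smallmatrix}\right)$. Take $w=asb$, where $a,b\in\M$, $\|b\|_2=1$, and $s$ is a standard semicircular variable free from $\M$. We have $\tau((asb)^*a'sb')=\tau(a^*a')\tau(b'b^*)$. As $a$ is arbitrary, the state $\varphi=\tau(b\,\cdot\,b^*)$ satisfies
\[
A+\varphi(A)-\sum_i\varphi(Y_i)X_i-\sum_i\varphi(X_i)Y_i\ge0 .
\]
For $b=1$ this says $A+\tau(A)\ge0$.

Let $\widehat Y_j$ be the linear combinations of the $Y_i$ with $\tau(\widehat Y_jY_i)=\delta_{ij}$. Let $\delta=1/\max_j\|\widehat Y_j\|$, and choose $b^*b=1\pm\delta\widehat Y_j$. Then $\varphi(Y_i)=\pm\delta\,\delta_{ij}$. Moreover $\varphi\le2\tau$, so $\varphi(A)\le\varphi(A+\tau(A))\le4n$. The numbers $\varphi(X_i)$ are bounded by \eqref{eq:cov}. We conclude that
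\begin{equation}\label{eq:op}
\pm\delta X_j\le A+C_0\qquad(1\le j\le n).
\end{equation}

\emph{Step 2: a recursion for the moments.} Let $\rho=(\sum_iX_i^2)^{1/2}$ and $M_k=\tau(\rho^k)$. The polar decomposition of the column $X$ gives $X_j=v_j\rho$, where $\sum_jv_j^*v_j$ is the support of $\rho$. In particular $\|A\|_p\le L\|\rho\|_p$ for all $p$, with $L=n\|Y\|$. Polarizing \eqref{eq:op},
\[
2\delta\operatorname{Re}\tau(b^*X_ja)\le\tau(a^*(A+C_0)a)+\tau(b^*(A+C_0)b).
\]
Take $a=\lambda\rho^m$ and $b=\lambda^{-1}v_j\rho^m$, sum over $j$, and use H\"older's inequality:
\[
2\delta M_{2m+1}\le n\lambda^2\big(\tau(A\rho^{2m})+C_0M_{2m}\big)+n\lambda^{-2}\big(LM_{2m+1}+C_0M_{2m}\big).
\]
Next, apply \eqref{eq:SD} to the polynomials $X_i\rho^{2m}$. The term containing $\eps$ is nonnegative, so
\begin{align*}
\tau(A\rho^{2m})&\le\sum_i\Big(M_{2m}+\sum_{k+l=m-1}\big(\tau(X_i\rho^{2k})\tau(X_i\rho^{2l})+\tau(X_i^2\rho^{2k})M_{2l}\big)\Big)\\
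&\le n\sum_{k=0}^{2m}M_kM_{2m-k}.
\end{align*}
With $\lambda^2=nL/\delta$, the last two displays give
\begin{equation}\label{eq:rec}
M_{2m+1}\le C_1\sum_{k=0}^{2m}M_kM_{2m-k}\qquad(m\ge0).
\end{equation}

\emph{Step 3.} Put $u_m=M_{2m+1}$ and $\Sigma_m=\sum_{k+l=m-1}u_ku_l$. Then $u_0\le C_1$. For $m\geq1$, the terms of the sum in \eqref{eq:rec} with odd index add up to $\Sigma_m$. By Cauchy--Schwarz, $M_{2k+2}\le\sqrt{u_ku_{k+1}}$, so
\[
M_{2k+2}M_{2l+2}\le\tfrac12(u_ku_{l+1}+u_{k+1}u_l).
\]
Hence the terms with even index other than $0$ and $2m$ add up to at most $\Sigma_m$. We obtain $u_m\le2C_1\Sigma_m+2C_1\sqrt{u_mu_{m-1}}$, and therefore
\[
u_m\le4C_1\Sigma_m+4C_1^2u_{m-1}.
\]
By induction, $u_m$ is at most $C_1(8C_1^2)^m$ times the $m$-th Catalan number. Thus $\|\rho\|^2\le32C_1^2$.
\end{proof}

\begin{theorem}[Relaxed free moment measure theorem]\label{thm:relaxed}
Let $\nu$ be a centered law with invertible covariance matrix. There is a unique centered law $\mu$ with finite free Fisher information such that, for some optimal coupling $(X,Y)$ of $\mu$ and $\nu$, the conjugate system of $X$ is
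\begin{equation}\label{eq:relaxed}
\xi=E[Y|X].
\end{equation}
This law is the unique centered maximizer of $\chi-C(\cdot,\nu)$, and also of $\chi^*-C(\cdot,\nu)$.

Moreover, $\nu$ is a free moment law if and only if $\Phi^*(X)=\|Y\|_2^2$, that is, $Y\in W^*(X)^n$. In that case every free Gibbs tuple whose conjugate system has law $\nu$ has law $\mu$, up to translation.
\end{theorem}

\begin{proof}
By \eqref{eq:dC}, condition \eqref{eq:relaxed} says exactly that $X$ is a free Gibbs tuple for $C_\nu$. Uniqueness and the variational statements therefore follow from Theorem \ref{thm:gibbs}. The last two assertions follow from uniqueness and Remark \ref{rem:opt}. It remains to prove existence.

Let $\eps>0$. On $\Hs(\G)$, the function $h-V_\eps$ is concave and upper semicontinuous, and it tends to $-\infty$ at infinity because $C_\nu\ge0$. It thus has a maximizer $X^\eps$. This maximizer is centered, since $h$ and $C_\nu$ are translation invariant.

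Put $a_t=E_tX^\eps$ and $I_t=\int_0^ta_s\,ds$. By Lemma \ref{lem:verif}(1) and \eqref{eq:dC}, there is $\zeta\in K_\nu(\G)$ such that
\[
W_t+I_t-ta_t=\eps a_t+E_t\zeta,\qquad\text{that is,}\qquad\frac d{dt}\,\frac{I_t}{t+\eps}=\frac{W_t-E_t\zeta}{(t+\eps)^2}\quad\text{a.e.}
\]
Since $I_t/(t+\eps)\to X^\eps$ in $L^2$,
\[
X^\eps=\int_0^\infty\frac{W_t-E_t\zeta}{(t+\eps)^2}\,dt .
\]
The tuple $\zeta$ is bounded and $\|W_t\|=2\sqrt t$, so $X^\eps$ is bounded. By Proposition \ref{prop:micro} and (F3), $\chi^*(X^\eps)-V_\eps(X^\eps)\ge m(V_\eps)$. Lemma \ref{lem:verif}(2) shows that $X^\eps$ is a free Gibbs tuple for $V_\eps$, and Lemma \ref{lem:bound} gives $\|X^\eps\|\le R(\nu)$.

Along a sequence $\eps\to0$, the tuples $X^\eps$ converge weakly in $\Hs(\G)$ to a bounded centered tuple $X$. The concave function $h-C_\nu$ is weakly upper semicontinuous, so for every $X'\in\Hs(\G)$
\[
(h-C_\nu)(X)\ge\limsup_\eps(h-V_\eps)(X^\eps)\ge\lim_\eps(h-V_\eps)(X')=(h-C_\nu)(X').
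\]
Thus $X$ attains $m(C_\nu)$. By Proposition \ref{prop:micro}, (F3) and Lemma \ref{lem:verif}(2) again, $X$ is a free Gibbs tuple for $C_\nu$.
\end{proof}

\section{Commuting tuples without a free moment map}

\subsection{A necessary condition}

In this section, $S=(S_1,\dots,S_n)$ consists of the first $n$ terms of an infinite standard semicircular system. For a law $\nu$, we set
\[
w(\nu)=\sup\big\{\ip SY:\ Y\in W^*(S_1,S_2,\dots)^n\text{ has law }\nu\big\}.
\]
If $\lambda S\preceq\nu$, some coupling of $S$ with $\nu$ has correlation $\lambda n$. For a free moment law, such a correlation must already be available inside the free group factor.

\begin{proposition}\label{prop:crit}
If $\nu$ is a free moment law and $\lambda S\preceq\nu$ with $\lambda>0$, then $\lambda n\le w(\nu)$.
\end{proposition}

\begin{proof}
Let $X$ be a free Gibbs tuple whose conjugate system $\xi$ has law $\nu$, and consider its localization. Let $\Pi$ be the orthogonal projection onto $\{W(g):g\in L^2(0,\infty)\}$. It satisfies the assumptions of Lemma \ref{lem:h}(1), so $h(\Pi X)\ge h(X)$. By \eqref{eq:exp},
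\[
\ip\xi{\Pi X}\ge\ip\xi X=n .
\]
Write $\Pi X=\sigma W(g)$ with $\sigma>0$ and $\|g\|_2=1$. Since $\lambda W(g)\preceq\nu$, Remark \ref{rem:opt} gives
\[
\lambda\sigma n=\ip X{\lambda W(g)}\le C_\nu(X)=n .
\]
By Theorem \ref{thm:gibbs}, $\xi\in\G^n$. The algebra $\G$ is generated by a semicircular system which extends $W(g)$, so $\ip\xi{W(g)}\le w(\nu)$. Hence $n\le\sigma w(\nu)\le w(\nu)/\lambda$.
\end{proof}

From now on, $\nu_n$ is the uniform measure either on the unit sphere of $\R^n$ or on the cube $\{\pm n^{-1/2}\}^n$. In both cases $\nu_n$ is invariant under signed permutations of the coordinates, and
\begin{equation}\label{eq:mom}
\iint(v\cdot v')^2\,d\nu_n(v)d\nu_n(v')=\frac1n,\qquad\iint(v\cdot v')^4\,d\nu_n(v)d\nu_n(v')\le\frac3{n^2}.
\end{equation}
For a tuple $Z$ and $v\in\R^n$, we write $Z_v=\sum_iv_iZ_i$.

\subsection{Couplings inside the free group factor}

\begin{proposition}\label{prop:upper}
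There is a universal constant $c>0$ such that $w(\nu_n)\le2-c$ for all $n\ge20$.
\end{proposition}

\begin{proof}
Let $v\mapsto\hat v$ be a Borel map from the unit sphere to a finite subset of it, with $|\hat v-v|\le\gamma$, and let $\hat\nu$ be the image of $\nu_n$. Choose $v_1,\dots,v_N$ in this finite set, with empirical measure tending to $\hat\nu$ as $N\to\infty$. Let $D_i$ be the diagonal matrix formed by their $i$-th coordinates. Call a pair $k<l$ \emph{good} if $|v_k\cdot v_l|\le1/2$. By \eqref{eq:mom} and Chebyshev's inequality, there are at least $3N^2/8$ good pairs when $\gamma$ is small and $N$ is large.

Let $G=(G_1,\dots,G_n)$ be independent normalized GUE matrices, and define an operator on $(M_N(\mathbb C),\|\cdot\|_2)$ by $L(U)=\sum_iG_iUD_i$. It acts on the $k$-th column by the GUE matrix $G_{v_k}$. Only boundedly many such matrices occur, so $\|L\|\to2$ almost surely. For $U$ unitary,
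\begin{equation}\label{eq:L}
\|L(U)-2U\|_2^2\le\|L\|^2+4-4\ip G{UDU^*}.
\end{equation}

Fix a unitary $U$. By unitary invariance, $U^*L(U)$ has the law of the matrix $M$ with entries $M_{lk}=(G_{v_k})_{lk}$. The vectors $(M_{lk},\overline{M_{kl}})$, $k<l$, are independent centered complex Gaussian vectors, with variances $1/N$ and correlation $v_k\cdot v_l$. The good pairs thus provide a real Gaussian vector of dimension $m\ge3N^2/2$, with covariance at least $(4N)^{-1}I$. A standard Gaussian vector $g$ in $\R^m$ satisfies $\mathbb P(|g|^2\le sm)\le(es)^{m/2}$. Consequently, for $\eta\le1/3$,
\[
\mathbb P\big(\|L(U)-2U\|_2\le\eta\big)\le\mathbb P\big(|g|^2\le4N^2\eta^2\big)\le(3\eta)^{3N^2/2}.
\]

Let $\eps=10^{-6}$. The unitary group has an $\eps$-net in operator norm with at most $(8/\eps)^{N^2}$ points, obtained by exponentiating a net of the Hermitian matrices of norm at most $\pi$. If $\|L\|\le3$ and some unitary satisfies $\|L(U)-2U\|_2\le\eps$, then some point of the net satisfies the same inequality with $6\eps$. This has probability at most
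\[
(8/\eps)^{N^2}(18\eps)^{3N^2/2}\le(2/3)^{N^2}.
\]
By the Borel--Cantelli lemma and \eqref{eq:L}, almost surely
\begin{equation}\label{eq:gue}
\limsup_N\max_U\ip G{UDU^*}\le2-\eps^2/4 .
\end{equation}

Extend $G$ to an infinite sequence of independent GUE matrices, and fix an outcome for which \eqref{eq:gue} holds and all joint moments converge. It defines an embedding of $W^*(S_1,S_2,\dots)$ into a tracial ultraproduct of the algebras $M_N(\mathbb C)$, which sends $S$ to $G$. Let $Y\in W^*(S_1,S_2,\dots)^n$ have law $\nu_n$, and define $\widehat Y$ by joint functional calculus. A finite partition of unity in the ultraproduct lifts to partitions of unity in $M_N(\mathbb C)$, with any prescribed ranks having the correct limits. So $\widehat Y$ is represented by a sequence $U_NDU_N^*$, and
\[
\ip SY\le\ip S{\widehat Y}+\gamma\sqrt n\le2-\eps^2/4+\gamma\sqrt n .
\]
Let $\gamma\to0$.
\end{proof}

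\subsection{Couplings in a larger algebra}

Let $\kappa_n$ be the uniform measure on the $2n$ vectors $\pm e_i$ of $\R^n$.

\begin{lemma}\label{lem:crude}
If $b=(b_1,\dots,b_n)$ is a centered tuple with $\|b\|\le1$, then $b/n\preceq\kappa_n$.
\end{lemma}

\begin{proof}
In $W^*(b)\,\bar\otimes\,L^\infty[-1,1]$, the elements $\sigma_i(u)=2\cdot1_{(u,\infty)}(b_i)-1$ are symmetries of trace zero with $E[\sigma_i|b]=b_i$. Let $p_1,\dots,p_n$ be the minimal projections of $\mathbb C^n$, with the uniform trace. Then $Y_i=\sigma_i\otimes p_i$ defines a tuple of law $\kappa_n$, and $E[Y|b]=b/n$.
\end{proof}

For a large free family, the operator norm can be replaced by the $L^1$-norm.

\begin{lemma}\label{lem:plant}
Let $\beta$ be a compactly supported symmetric probability measure on $\R$ with $\int|x|\,d\beta<1$. For all large $n$, a free tuple $b=(b_1,\dots,b_n)$ with marginals $\beta$ satisfies $b/n\preceq\kappa_n$.
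\end{lemma}

\begin{proof}
Let $k=\lfloor n^{3/4}\rfloor$ and $\delta=k/n$. Let $Y$ have law $\kappa_n$, and let $T$ be a free Poisson element, free from $Y$, all of whose free cumulants equal $1/k$. The support $q$ of $T$ has trace $1/k$, and $\|T^{1/2}-q\|\le k^{-1/2}$. We work in the corner defined by $q$, with trace $k\tau$, and write $K$ for the set $K_{\kappa_n}$ of this corner.

By \cite[Theorem 14.10]{NS}, $qYq$ has the law of the average of $k$ free copies of $Y$. By convexity, $qYq\in K$.

Now put $Z_i=T^{1/2}Y_iT^{1/2}$. A noncrossing partition of $m$ points and its Kreweras complement have $m+1$ blocks in total. So \cite[Theorem 14.4]{NS} gives
\[
k\tau(Z_{i_1}\cdots Z_{i_m})=k^{-m}\sum_{\pi\in NC(m)}k^{|\pi|}\,\tau_\pi[Y_{i_1},\dots,Y_{i_m}].
\]
This says that the free cumulants of $kZ$ are $k\tau(Y_{i_1}\cdots Y_{i_m})$. Since $Y_iY_j=0$ for $i\neq j$, the $Z_i$ are \emph{free}. Each $kZ_i$ has the law of the difference of two free Poisson elements of rate $\delta/2$, free from each other. In particular $\|kZ_i\|\le4$.

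With inverses taken in the corner, $qY_iq=T^{-1/2}Z_iT^{-1/2}$. The centered tuple $Z-qYq$ therefore has norm $O(k^{-3/2})=o(1/n)$. By Lemma \ref{lem:crude}, it belongs to $o(1)K$. By convexity again, $\gamma_nZ\in K$ for some $\gamma_n\to1$.

It remains to compare $b$ with the free tuple $x=n\gamma_nZ$. The law of $kZ_i$ is symmetric and gives mass $p\le\delta$ to $\R\setminus\{0\}$. Its second and fourth moments are $\delta$ and $\delta+2\delta^2$. By H\"older's inequality, $\|x_i\|_1\ge\gamma_n(1+2\delta)^{-1/2}$. Put $a=\|x_i\|_1/p$, so that
\[
E[x_i|\operatorname{sgn}x_i]=a\operatorname{sgn}x_i .
\]
For large $n$ we have $\|b_i\|\le a$ and $\|b_i\|_1\le ap$. View $b_i$ as a classical random variable. Given $b_i$, let $y_i=a\operatorname{sgn}b_i$ with probability $|b_i|/a$. Otherwise let $y_i$ be an independent symmetric variable in $\{-a,0,a\}$, with weights chosen so that $y_i\neq0$ with total probability $p$. Then $y_i$ has the law of $a\operatorname{sgn}x_i$, and $E[y_i|b_i]=b_i$.

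Taking free products over $i$ of these two couplings, and using the transitivity of $\preceq$, we get $b/n\preceq\kappa_n$.
\end{proof}

\begin{proposition}\label{prop:lower}
For every $0<r<2$, we have $\frac rnS\preceq\nu_n$ for all large $n$.
\end{proposition}

\begin{proof}
Let $\varsigma$ be the standard semicircular law. There is an odd polynomial $f$ with
\[
\int|f|\,d\varsigma<1,\qquad f_1:=\int xf(x)\,d\varsigma(x)>r ;
\]
a suitable multiple of a high odd power will do. Write $f=\sum_{j\text{ odd}}f_jU_j$, where the $U_j$ are the Tchebychev polynomials, orthonormal for $\varsigma$.

Assume first that $\nu_n$ is a mixture of measures $O_*\kappa_n$ with $O$ orthogonal. This is true for the sphere. It is true for the cube when there is a Hadamard matrix of order $n$: multiply the rows of the normalized Hadamard matrix by independent random signs.

Let $v_1,\dots,v_n$ be the columns of $O$. The $S_{v_i}$ are free semicircular variables. For large $n$, Lemma \ref{lem:plant} gives
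\[
\int v\,f(S_v)\,d(O_*\kappa_n)(v)=\frac1n\sum_iv_if(S_{v_i})\preceq O_*\kappa_n .
\]
The left side is continuous in $O$, so we can average over $O$ by Lemma \ref{lem:K}(2) and (3). We obtain
\begin{equation}\label{eq:avg}
\frac{f_1}nS+e\preceq\nu_n,\qquad e=\sum_{j\ge3}f_j\int v\,U_j(S_v)\,d\nu_n(v).
\end{equation}

For unit vectors $v,v'$, the element $U_j(S_v)$ lies in the $j$-th Wigner chaos, and $\tau(U_j(S_v)U_j(S_{v'}))=(v\cdot v')^j$. Let $u$ be a unit vector and $j\ge3$ odd. Then
\begin{align*}
\Big\|\int(u\cdot v)U_j(S_v)\,d\nu_n(v)\Big\|_2^2&=\iint(u\cdot v)(u\cdot v')(v\cdot v')^j\,d\nu_n\,d\nu_n\\
&=\frac1n\iint(v\cdot v')^{j+1}\,d\nu_n\,d\nu_n\le\frac3{n^3}.
\end{align*}
The second equality holds because a quadratic form in $u$ which is invariant under signed permutations is scalar. On the $j$-th chaos, $\|\cdot\|\le(j+1)\|\cdot\|_2$ by Bo\.zejko's inequality \cite[Theorem 5.3.4]{BS}. Hence $\|e_u\|\le C_fn^{-3/2}$ for all unit vectors $u$.

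Applying Lemma \ref{lem:crude} in each frame $O$ and averaging, we get $-e\in C_fn^{-1/2}K_{\nu_n}(W^*(S))$. With \eqref{eq:avg} and convexity,
\[
\frac{f_1}{1+C_fn^{-1/2}}\cdot\frac Sn\preceq\nu_n .
\]
Since $f_1>r$ and $0\preceq\nu_n$, the claim follows.

Finally, consider the cube for general $n$. Hadamard matrices exist in all orders $2^a12^b$, and $\log12/\log2$ is irrational. So there is a Hadamard order $m\ge n$ with $m/n\to1$. Apply the result in dimension $m$ with some $r'\in(r,2)$, keep the first $n$ coordinates, and multiply by $\sqrt{m/n}$. This gives $\frac{r'}{\sqrt{mn}}S\preceq\nu_n$, which suffices.
\end{proof}

\begin{theorem}\label{thm:cube}
There is $n_0$ such that, for all $n\ge n_0$, neither the uniform measure on the unit sphere of $\R^n$ nor the uniform measure on $\{-1,1\}^n$ is a free moment law.
\end{theorem}

\begin{proof}
The class of free moment laws is invariant under dilations, so it is enough to consider $\nu_n$. Let $c$ be the constant of Proposition \ref{prop:upper}, and let $r=2-c/2$. For large $n$, Proposition \ref{prop:lower} gives $\frac rnS\preceq\nu_n$. If $\nu_n$ were a free moment law, Proposition \ref{prop:crit} would give $2-c/2\le w(\nu_n)\le2-c$.
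\end{proof}

\begin{remark}
The cube generates a finite-dimensional abelian algebra, so the condition of Corollary \ref{cor:embed} is not sufficient. For both measures the variational problem is solved by Theorem \ref{thm:relaxed}, and its solution has finite free Fisher information. What fails is that, in the optimal coupling \eqref{eq:relaxed}, $Y$ is not a function of $X$.
\end{remark}

\section{Open Questions}

We have not proved any regularity of the conjugate system in Theorem \ref{thm:relaxed}. The construction of free Stein kernels in \cite{D1,D2} uses its Jacobian, which plays the role of the Hessian of the moment map. Our results show that this construction cannot cover all laws, and they leave the following questions.
\begin{enumerate}
\item For which free moment laws does the conjugate system lie in the domain of the closure of the free difference quotients?
\item The value of $n_0$ given by our proof is very large. Is every centered, compactly supported probability measure on $\R^2$ with invertible covariance a free moment law?
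\item Is $W^*(X)$ a free group factor for every free Gibbs tuple of a convex potential, when $n\geq2$?
\item Theorem \ref{thm:relaxed} concerns laws. Does the unpenalized problem for types, raised in \cite{J3}, also have a unique solution?
\end{enumerate}

\end{document}
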